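# Class-Conditional Queries under Bounded Noise: A Two-Thirds Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class-conditional query asks for an example with a given label from a given set. Bounds of Balcan and Hanneke suggest that, under noise bounded by $\alpha$, these queries reduce the cost of active learning by essentially a factor of $\alpha$, and so by only a constant when the noise is large. We show that with three or more classes the saving can be polynomial, and we determine how large it can be. An explicit three-class problem with $\alpha$ close to $1/2$ takes $\Theta(n)$ label requests but only $\Theta(n^{2/3})$ class-conditional queries. A lower bound valid for every problem shows that the exponent $2/3$ is optimal. For every $k\ge3$ and every $\alpha$, we further show that the largest possible saving with $k$ classes is a factor of $\Theta\big(k/\alpha+(k/(1-2\alpha))^{2/3}\big)$.

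## 1. Introduction

An annotator can often pick out a member of a given class from a collection much faster than she can label the collection. Balcan and Hanneke (2012) modeled this interaction by *class-conditional queries*, and asked how much of its power survives label noise. Related queries have since been studied for model selection (Beygelzimer et al., 2016) and for noiseless learning with margins (Bressan et al., 2022). Kontonis, Ma and Tzamos (2024) obtain large savings under bounded noise by moving to a different kind of query. Hutton, Melrod and Shao (2026) study yes/no questions about individual multiclass labels in the realizable case.

The closest earlier results are those of Balcan and Hanneke themselves. Suppose there are $k$ classes and noise of rate $\alpha$ is spread evenly over the wrong labels. Then about $k/\alpha$ label requests will turn up an example of any desired label, so they suffice to simulate a class-conditional query. For general *bounded noise*, where each label is wrong with probability at most $\alpha$, Balcan and Hanneke compare the two query types through the splitting index of Dasgupta (2005). They conclude informally that the saving is a factor of $\alpha$. Their bounds leave a gap polynomial in $k$, in the dimension of the class, and in $1/(1-2\alpha)$.

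We show that this gap hides a real effect. An adversary has two uses for noise. It can make two labels almost equally likely, which makes label requests uninformative. It can also scatter false occurrences of a third label, which makes a search for that label unproductive. Under bounded noise, both uses draw on the same budget, and a learner with class-conditional queries can exploit whichever one the adversary neglects.

**Our Results.** As in the bounded noise theorems of Balcan and Hanneke, we compare query complexities for a fixed class and a fixed marginal distribution.

1. We give an explicit three-class problem with $\alpha$ near $1/2$ that takes $\Theta(n)$ label requests and $\Theta(n^{2/3})$ class-conditional queries. Conversely, a problem that takes $Q$ label requests always takes $\Omega((\alpha Q/k)^{2/3})$ class-conditional queries, up to a factor of two in the accuracy and confidence parameters.

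2. For every $k\ge 3$ and $\alpha\in(0,1/2)$, the largest ratio between the two query complexities is
$$\Theta\left(\frac k\alpha+\Big(\frac{k}{1-2\alpha}\Big)^{2/3}\right).$$
No logarithmic or dimension-dependent factors are hidden. In particular, the ratio $k/\alpha$ is attained even though the adversary may concentrate its noise on any label it likes.

3. The same examples show that class-conditional queries can be polynomially more powerful than mistake queries, already for three classes.

## 2. Formal Setting

Let $\mathcal X$ be an instance space and $\mathcal Y=\{1,\dots,k\}$. A *problem* is a class $\mathbb C$ of classifiers $\mathcal X\to\mathcal Y$ of finite Natarajan dimension, together with a distribution $\mathcal D_X$ on $\mathcal X$. Fix $\alpha\in(0,1/2)$ and write $\gamma=1-2\alpha$.

For a distribution on $\mathcal X\times\mathcal Y$, let $p_x$ be the law of the label at $x$. The family $\mathrm{BN}(\mathbb C,\alpha;\mathcal D_X)$ consists of the distributions with marginal $\mathcal D_X$ for which some $h^*\in\mathbb C$ satisfies $p_x(h^*(x))\ge1-\alpha$ for all $x$. The *excess error* of a classifier $h$ is then
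$$\mathrm{err}(h)-\mathrm{err}(h^*)=\mathbb E\big[p_X(h^*(X))-p_X(h(X))\big].\tag{1}$$

Examples $(x_1,y_1),(x_2,y_2),\dots$ are drawn independently, and a randomized learner sees all the $x_i$. A *label request* reveals one $y_i$. A *class-conditional query* names a label $\ell$ and a finite set $S$ of examples. The oracle returns an arbitrary member of $S$ with label $\ell$, or "none" if there is no such member.

**Definition 1.** $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,\delta)$ is the least $q$ for which some learner, for every distribution in $\mathrm{BN}(\mathbb C,\alpha;\mathcal D_X)$ and every valid oracle, with probability at least $1-\delta$ makes at most $q$ class-conditional queries and returns a classifier of excess error at most $\epsilon$. The analogous quantity for label requests is $\mathrm{QC}_{\mathrm{AL}}(\epsilon,\delta)$. The *exchange rate* is
$$\Gamma(k,\alpha)=\sup_{\mathbb C,\mathcal D_X,\epsilon}\ \frac{\mathrm{QC}_{\mathrm{AL}}(2\epsilon,1/2)}{1+\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,1/4)}.$$

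Our lower bounds use the *scanning oracle*. It goes through $S$ in order, makes the *probe* "is this label $\ell$?" at each example, and stops at the first yes. A run with $q$ queries has at most $q$ positive probes.

All constants in asymptotic notation are universal.

## 3. The Power Law

We first ask how small one query complexity can be as a function of the other.

**Theorem 2.**

*(a) For any problem, any $\epsilon>0$ and any $\delta\in(0,1/2)$, let $q=1+\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,\delta)$. Then*
$$\mathrm{QC}_{\mathrm{AL}}(2\epsilon,2\delta)=O\left(\frac{k}{\alpha\delta}\sqrt q\,\Big(q+\log\frac1\delta\Big)\right).$$

*(b) For every power of two $n\ge32$ there is a problem with $k=3$, $|\mathbb C|=n$ and $|\mathcal X|=2n$ such that, for $\epsilon=1/(8n)$ and all $0<\gamma\le n^{-1/2}$, both $\mathrm{QC}_{\mathrm{AL}}(\epsilon,1/4)$ and $\mathrm{QC}_{\mathrm{AL}}(2\epsilon,1/2)$ are $\Theta(n)$, while*
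$$\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,1/4)=\Theta(n^{2/3}).$$

### 3.1 Proof of the Lower Bound

We prove part (a). Following Balcan and Hanneke, we simulate the oracle by requesting labels one at a time. This is efficient only if every label is reasonably likely everywhere, so we first add uniform noise. The added noise may violate the bound $\alpha$, but we show that $q$ queries cannot detect the violation.

*Proof.* Let $\mathcal A$ attain $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,\delta)$, and stop it if it exceeds that many queries. Put $\theta=\delta/\sqrt{2q}$ and $\lambda=\alpha\theta/2$. Run $\mathcal A$ with the scanning oracle on modified labels. When an example is first probed, request its label and, with probability $\lambda$, replace it by a uniformly random label. The modified labels have laws
$$P_x(y)=(1-\lambda)p_x(y)+\lambda/k.$$
Each first probe is positive with conditional probability at least $\lambda/k$. By Lemma 12 in Appendix A, with probability at least $1-\delta/2$ we make $O\big((k/\lambda)(q+\log(1/\delta))\big)$ requests, which is the claimed number.

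For the analysis, define $P'_x$ by multiplying $P_x(h^*(x))$ by $1+\theta$ and renormalizing. Since $\lambda/(1-\lambda)\le\alpha\theta$, the odds of $h^*(x)$ under $P'_x$ are at least
$$(1+\theta)\frac{1-\alpha}{\alpha+\lambda/(1-\lambda)}\ge\frac{1-\alpha}{\alpha}.$$
Thus $P'$ satisfies the noise bound. Also, for every $y$,
$$P'_x(h^*(x))-P'_x(y)\ge P_x(h^*(x))-P_x(y)=(1-\lambda)\big(p_x(h^*(x))-p_x(y)\big).$$
By (1), a run on labels drawn from $P'$ returns, with probability at least $1-\delta$, a classifier whose excess error under the true distribution is at most $2\epsilon$.

It remains to compare the runs under $P$ and $P'$. Fix the unlabeled examples and the random bits of $\mathcal A$, so that the run is a finite decision tree of probes. Given the earlier probes, the label being probed has its original law conditioned on some set $W\subseteq\mathcal Y$.

Let $\pi$ and $\pi'$ be the conditional probabilities of a yes under $P$ and $P'$. If $\ell\notin W$ or $W=\{\ell\}$, they are equal. Otherwise their odds differ by a factor $\omega\in[1/(1+\theta),1+\theta]$, and
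$$\mathrm{KL}(\pi\|\pi')\le\frac{(\pi-\pi')^2}{\pi'(1-\pi')}=\pi(1-\pi)\frac{(\omega-1)^2}{\omega}\le\theta^2\pi.$$
Under $P$, the expected sum of $\pi$ over all probes equals the expected number of positive probes, which is at most $q$. By the chain rule, the divergence between the two runs is at most $\theta^2q$. By Pinsker's inequality, their total variation distance is at most $\theta\sqrt{q/2}=\delta/2$. The three failure probabilities sum to $2\delta$. ∎

### 3.2 Upper bound

Both examples in this paper follow one template. There are $N$ *scored points* $z_1,\dots,z_N$ and $M$ *clue points* $u_1,\dots,u_M$. We set $\epsilon=1/(8N)$. The clue points share mass $\epsilon/2$ equally, and the scored points share the rest equally. Each $j\in[N]$ has a sign vector $c_j\in\{\pm1\}^M$.

Every classifier has an *index* $s\in[N]$. It labels $z_s$ with $2$ and all other scored points with $1$. It gives each $u_i$ either a *rare* label, meaning a label at least $3$, or the *background* label, which is $1$ if $c_s(i)=1$ and $2$ otherwise.

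Below, $s$ denotes the index of $h^*$. Every point occurs infinitely often in the data, so unused examples are always available. The next lemma reduces learning to finding a short list containing $s$.

**Lemma 3.** *Given $L\subseteq[N]$, one can use $O(|L|)$ queries of either type to produce a classifier that, if $s\in L$, has excess error at most $\epsilon$ with probability at least $7/8$.*

*Proof.* Let $g_j=p_{z_j}(2)-p_{z_j}(1)$. Then $g_s>0>g_j$ for $j\ne s$. The classifier that predicts $2$ at $z_j$ and $1$ everywhere else has excess error at most $\epsilon/2+(g_s-g_j)/N$. So it suffices to find $j$ with $g_s-g_j\le1/16$.

Two queries on an unused example at $z_j$ give a Bernoulli reward of mean $(1+g_j)/2$: take $1$ for label $2$, take $0$ for label $1$, and toss a fair coin otherwise. Now apply median elimination (Appendix A) with accuracy $1/32$. ∎

One source of information about $s$ is the background.

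> **Subroutine 1: Correlate**
>
> **Input:** a number $T$.
>
> 1. Repeat $T$ times: choose $i\in[M]$ uniformly and take an unused example at $u_i$. With two queries, find the value $Z$, which is $1$ if its label is $1$, $-1$ if its label is $2$, and $0$ otherwise.
>
> **Output:** for each $j\in[N]$, the average $\hat v_j$ of the $T$ values $Zc_j(i)$.

Put $f(i)=p_{u_i}(1)-p_{u_i}(2)$. Then $\hat v_j$ has mean $v_j=\frac1M\sum_i f(i)c_j(i)$ and variance at most $1/T$.

Let $\nu_i$ be the probability of observing a rare label at $u_i$, and let $\nu$ be the average of the $\nu_i$. Let $\phi$ be the fraction of clue points at which $h^*$ takes a rare label. At a background point, $f(i)c_s(i)=2p_{u_i}(h^*(u_i))-1+\nu_i\ge\nu_i$. At any other clue point, $f(i)c_s(i)\ge\nu_i-2$. Therefore
$$v_s\ge\nu-2\phi.\tag{2}$$
In words, noise spent on rare labels exposes the background.

**The three-class example.** Let $N=M=n=2^b$ and identify $[n]$ with $\{0,1\}^b$. Let $c_j(i)=(-1)^{\langle i,j\rangle}$. For each $s$ there is one classifier, which gives label $3$ to $u_s$ and the background label to every other clue point.

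> **Algorithm 1: Shortlist for Three Classes**
>
> **Input:** the unlabeled sequence; $T=\lceil n^{2/3}\rceil$.
>
> 1. Run Correlate with parameter $T$.
> 2. Take one unused example $e_j$ at each $u_j$, and set $L=\emptyset$.
> 3. For $\tau=1,\frac12,\frac14,\dots,\frac1n,-\infty$:
>    - (a) Query for label $3$ among the $e_j$ with $\hat v_j\ge\tau$ that have not yet been returned, until the answer is "none". Leave Step 3 as soon as more than $128T$ examples have been returned in total.
>    - (b) Let $L$ be the set of all $j$ for which $e_j$ has been returned.
>
> **Output:** $L$.

The output does not depend on which valid examples the oracle chooses to return.

**Lemma 4.** *For every $\alpha<1/2$, Algorithm 1 makes $O(T)$ queries and outputs at most $128T$ indices. They include $s$ with probability at least $1/4$.*

*Proof.* There are at most $130T+b+3$ queries. For the success probability, we exhibit a threshold $\tau$ in Step 3 such that

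- $\mathbb P(\hat v_s<\tau)\le1/16$, and
- the expected number of examples $e_j$ with label $3$ and $\hat v_j\ge\tau$ is at most $16T$.

If $\nu\le16/\sqrt T$, take $\tau=-\infty$. The expected number is $\nu n\le16T$.

Otherwise $\nu>16/n$, so Step 3 has a threshold $\tau\in(\nu/4,\nu/2]$, and (2) gives $v_s\ge\nu-2/n\ge3\nu/4$. By Chebyshev's inequality, $\mathbb P(\hat v_s<\tau)\le16/(T\nu^2)\le1/16$.

As in list decoding of the Hadamard code (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993), Parseval's identity gives $\sum_jv_j^2\le1$. So at most $64/\nu^2\le T/4$ indices have $v_j\ge\nu/8$. Every other index has $\mathbb P(\hat v_j\ge\tau)\le64/(T\nu^2)$. The labels of the $e_j$ are independent of Step 1, so the expected number is at most
$$\frac T4+\frac{64}{T\nu^2}\sum_j\nu_j=\frac T4+\frac{64n}{T\nu}\le\frac T4+4T.$$

In either case, Markov's inequality shows that the algorithm completes threshold $\tau$ with probability at least $7/8$. The example $e_s$ has label $3$ with probability at least $1/2$. Hence $s\in L$ with probability at least $1/2-1/8-1/16>1/4$. ∎

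For lower bounds on label requests, we associate a distribution $\mathcal D_h$ with each classifier $h$ in the template. At a clue point, the label $h(u_i)$ is changed with probability $\alpha$: labels $1$ and $2$ are exchanged, and a rare label becomes $1$. At a scored point, labels $1$ and $2$ are exchanged with probability $\alpha/2$.

Under $\mathcal D_h$, disagreeing with $h$ at a scored point costs at least $(1-\alpha)(1-\epsilon/2)/N>2\epsilon$. So *a learner that achieves excess error $2\epsilon$ identifies $s$*.

**Lemma 5.** *In the three-class example, let $\gamma^2\le1/n$. For any learner making at most $t=n/16$ label requests, there is an $h\in\mathbb C$ such that the learner identifies $s$ under $\mathcal D_h$ with probability less than $0.3$.*

*Proof.* Choose $s$ uniformly. Let $\Lambda$ consist of the learner's guess and all $i$ for which it requests a label at $u_i$ or $z_i$. Then $|\Lambda|\le t+1$.

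First change the target so that $u_s$ has its background label and $z_s$ has label $1$, with noise applied as above. Nothing changes until a request is made at index $s$, so $\mathbb P(s\in\Lambda)$ is unchanged.

Next replace the labels of all examples at clue points by fair coins on $\{1,2\}$. The divergence between the two runs is at most $t\gamma^2\le1/16$, so by Pinsker's inequality $\mathbb P(s\in\Lambda)$ changes by at most $1/\sqrt{32}$. Now $\Lambda$ is independent of $s$. The original success probability is therefore at most $(t+1)/n+1/\sqrt{32}<0.3$. ∎

*Proof of Theorem 2(b).* Run Algorithm 1 eight times on disjoint examples. The union of the lists misses $s$ with probability at most $(3/4)^8<1/8$, so Lemma 3 gives $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,1/4)=O(n^{2/3})$. Lemma 5, and Lemma 3 with $L=[n]$, give
$$n/16<\mathrm{QC}_{\mathrm{AL}}(2\epsilon,1/2)\le\mathrm{QC}_{\mathrm{AL}}(\epsilon,1/4)=O(n).$$
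Since $k=3$ and $\alpha\ge1/4$, part (a) now gives $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,1/4)=\Omega(n^{2/3})$. ∎

## 4. The Exchange Rate

In Theorem 2(b), the noise bound approaches $1/2$ as the problem grows. We now fix $k$ and $\alpha$ and determine the largest saving over problems of all sizes.

**Theorem 6.** *Let $R=k/\alpha+(k/\gamma)^{2/3}$. For any problem, any $\epsilon>0$ and any $\delta\in(0,1/2)$,*
$$\mathrm{QC}_{\mathrm{AL}}(2\epsilon,2\delta)=O\Big(R\,\big(\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,\delta)+\log(1/\delta)\big)\Big).\tag{3}$$
*Moreover, $\Gamma(k,\alpha)=\Theta(R)$ for all $k\ge3$ and $\alpha\in(0,1/2)$.*

### 4.1 Proof of the Lower Bound

We again add uniform noise at some rate $\lambda$, but now we first make room for it by a vote among repeated labels. When $\alpha$ is near $1/2$, a vote of size about $(\lambda/\gamma)^2$ is enough. This is the usual cost of amplifying a bias; see Ben-David and Blais (2020) for its use with noisy oracles.

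Voting at every scanned example would cost $(k/\lambda)(\lambda/\gamma)^2$ requests per query. Instead, we postpone each vote until it has a constant chance of ending the scan. The cost becomes the sum $k/\lambda+(\lambda/\gamma)^2$, whose minimum has order $(k/\gamma)^{2/3}$.

Since $\mathcal D_X$ need not have atoms, we take the repeated labels from nearly equivalent points. This idea is due to Kääriäinen (2006) and Hanneke and Yang (2015), and we prove the version we need. Given a finite partition of $\mathcal X$, let $\bar p_x$ be the law of $Y$ given that $X$ lies in the cell of $x$, ignoring null cells. Call a continuous map $\Phi$ from distributions on $\mathcal Y$ to distributions on $\mathcal Y$ *safe* if $p(y)\ge1-\alpha$ implies $\Phi(p)(y)>1-\alpha$.

**Lemma 7.** *Let $\Phi$ be safe, and let $\mathcal A$ attain $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,\delta)$, stopped if it exceeds that many queries. There is a finite partition with the following property for every target distribution in $\mathrm{BN}(\mathbb C,\alpha;\mathcal D_X)$. If $\mathcal A$ is run with the scanning oracle on independent labels with laws*
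$$P_x=\tfrac12p_x+\tfrac12\Phi(\bar p_x),$$
*then with probability at least $1-3\delta/2$ its output has excess error at most $2\epsilon$ under the target.*

*Proof.* By compactness there is $\kappa>0$ such that $p(y)\ge1-\alpha-\kappa$ implies $\Phi(p)(y)\ge1-\alpha$.

Given the unlabeled sequence and the random bits, $\mathcal A$ has finitely many possible answer sequences. So there is a number $J\ge1$, independent of the target, such that with probability at least $1-\delta/4$ no answer sequence leads it to query an example beyond the $J$th.

Let $\zeta=\min\{\kappa,\delta/(8J)\}$. Take a finite $\zeta^2$-cover of $\mathbb C$ (Appendix A), and partition $\mathcal X$ according to the values of its members. Let $g$ be a member within distance $\zeta^2$ of $h^*$. Call $x$ *good* if $g(x)=h^*(x)$ and $g$ differs from $h^*$ on at most a $\zeta$ fraction of the mass of the cell of $x$. By Markov's inequality, the remaining points have mass at most $\zeta^2+\zeta\le2\zeta$.

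At a good point, $\bar p_x(h^*(x))\ge1-\alpha-\kappa$, so $\Phi(\bar p_x)(h^*(x))\ge1-\alpha>1/2$. Let $P'_x=P_x$ at good points and $P'_x=p_x$ elsewhere. Then $P'$ satisfies the noise bound, and for all $x,y$,
$$P'_x(h^*(x))-P'_x(y)\ge\tfrac12\big(p_x(h^*(x))-p_x(y)\big).$$
By (1), a run under $P'$ achieves excess error $2\epsilon$ under the target with probability at least $1-\delta$. The runs under $P$ and $P'$ can be coupled to agree except with probability $\delta/4+2\zeta J\le\delta/2$. ∎

*Proof of (3).* Let $m$ be the least odd integer at least $(k/\gamma)^{2/3}$, and put
$$\beta=\tfrac16\min\{1,\gamma\sqrt m\},\qquad\lambda=\alpha\beta/2.$$
Define $\Phi(p)$ as the law of the following label. With probability $\lambda$, it is uniform. Otherwise, draw two *candidates* independently from $p$ and *settle* between them. To settle, with probability $1/2$ choose one of the two at random. With probability $1/2$, draw $m$ more labels from $p$ and choose the candidate that occurs more often, breaking ties at random.

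The map $\Phi$ is polynomial, hence continuous. Suppose $w=p(y)\ge1-\alpha$. By Lemma 13, $y$ is chosen against any different candidate with probability at least $(1+\beta)/2$. Thus
$$\Phi(p)(y)\ge(1-\lambda)\big(w+\beta w(1-w)\big)\ge(1-\alpha\beta/2)(1-\alpha)(1+\alpha\beta)>1-\alpha,$$
and $\Phi$ is safe.

Take $\mathcal A$ and the partition from Lemma 7. Show $\mathcal A$ only the odd-numbered examples. We can draw independently from $\bar p_x$ by requesting the label of the next unused even-numbered example in the cell of $x$. We answer probes as follows.

> **Subroutine 2: Lazy Probe**
>
> **Input:** an example $x_i$; a label $\ell$.
>
> 1. If $x_i$ has never been probed, *open* it. With probability $1/2$, request $y_i$ and fix it as the label. With probability $\lambda/2$, fix a uniform label. Otherwise draw two candidates from $\bar p_{x_i}$ and leave the label pending.
> 2. If the label is pending and $\ell$ is a candidate, settle between the candidates using $\bar p_{x_i}$, and fix the result as the label.
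>
> **Output:** yes if the label is fixed and equals $\ell$; otherwise no.

A pending label must eventually equal one of its candidates. So the answers are distributed exactly as if all labels had been drawn in advance from $P_x$, and Lemma 7 applies.

An opening costs at most two requests and gives a positive probe with conditional probability at least $\lambda/(2k)$. A settlement costs at most $m$ requests and gives a positive probe with conditional probability at least $1/4$. Apply Lemma 12 separately to openings and to settlements. With probability at least $1-\delta/2$, the number of requests is
$$O\Big((k/\lambda+m)\big(\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,\delta)+\log(1/\delta)\big)\Big).$$
If $\alpha\le1/4$, then $\beta\ge1/12$ and $k/\lambda=O(k/\alpha)$. Otherwise $k/\lambda=O(k+k/(\gamma\sqrt m))=O(R)$. Since $m=O(R)$, this proves (3), and hence $\Gamma(k,\alpha)=O(R)$. ∎

**Note:** The second term of $R$ needs a third class. For $k=2$, let $\Phi$ take the majority of three labels and flip it with probability $\alpha/2$ when they are unanimous. This maps the bias $b=2p(y)-1$ to $(3b-b^3)/2-\alpha(3b+b^3)/4$. That function is concave on $[0,1]$ and exceeds $\gamma$ at $b=\gamma$ and at $b=1$, so $\Phi$ is safe. It gives each label probability at least $\alpha/16$, so Lemmas 7 and 12 yield $\Gamma(2,\alpha)=O(1/\alpha)$. This agrees with the bound of Balcan and Hanneke for random classification noise.

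### 4.2 Upper bound

We now construct problems that attain the ratio $\Omega(R)$, using the template of Section 3.2. The new ingredient is to encode the index $k-2$ times, once in the positions of each rare label. A learner that searches for one randomly chosen rare label meets only a $1/(k-2)$ share of the noise on rare labels. The encodings are randomized independently, so that fragments of different encodings cannot be combined. Randomized encoding of this kind goes back to wire-tap codes (Ozarow and Wyner, 1984), and our decoding step is a form of list recovery (Guruswami and Indyk, 2001).

We distinguish two cases.

- **Case I:** $k\gamma^2\le1$. Set $\lambda=(k\gamma^2)^{1/3}$ and $n=\lceil16/\gamma^2\rceil$.
- **Case II:** $k\gamma^2>1$. Set $\lambda=\alpha$ and $n=\lceil16k/\alpha\rceil$.

Let $\rho=k/\lambda\ge k$. In Case I, $\rho=(k/\gamma)^{2/3}$, $\alpha>1/5$ and $1/\gamma^2=\rho/\lambda^2$. In Case II, $(k/\gamma)^{2/3}<k$. In both cases $R\le6\rho$, so it suffices to prove $\Gamma(k,\alpha)=\Omega(\rho)$.

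We may assume that $\rho$ exceeds a large universal constant. For smaller $\rho$, take the constant classifiers $1,2,3$ on a single point, with $\epsilon=1/4$. Then $\mathrm{QC}_{\mathrm{AL}}(2\epsilon,1/2)\ge1$, while estimating three probabilities gives $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,1/4)=O(1)$.

For large $\rho$ we have $16\rho\le n\le\rho^4$. Set
$$r=\lceil\log_2n\rceil,\quad a=400r,\quad M=an,\quad N=2^{50r},$$
$$K=n^{3r},\quad t=\lfloor rn/8\rfloor,\quad B=\lfloor24M/\rho\rfloor.$$

For each $s\in[N]$, rare label $\ell$ and $w\in[K]$, we will choose a set $A(s,\ell,w)\subseteq[M]$. A tuple $(s,w_3,\dots,w_k)$ then defines a classifier of index $s$. It gives $u_i$ the least $\ell$ with $i\in A(s,\ell,w_\ell)$, and the background label if there is no such $\ell$. Call the tuple *regular* if each rare label is used between $a/2$ and $2a$ times. The class $\mathbb C$ consists of the classifiers of regular tuples. In Case II, all signs $c_j(i)$ equal $1$.

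**Lemma 8.** *For sufficiently large $\rho$, the sets, and in Case I the signs, can be chosen so that the following hold.*

1. *At least a $19/20$ fraction of the tuples are regular.*
2. *For all $s,\ell$ and disjoint $I_1,I_0\subseteq[M]$ with $|I_1|\le r$ and $|I_0|\le t$, the fraction of $w$ for which $A(s,\ell,w)$ contains $I_1$ and avoids $I_0$ is at least $\big(1-\frac1{10k}\big)n^{-|I_1|}(1-1/n)^{|I_0|}$.*
3. *For all $\ell$ and all $F\subseteq[M]$ with $|F|\le B$, fewer than $B$ pairs $(s,w)$ satisfy $|A(s,\ell,w)\cap F|\ge a/8$.*
4. *In Case I, for every $f\in[-1,1]^M$, fewer than $\lceil16/\lambda^2\rceil$ indices $j$ satisfy $\frac1M\sum_if(i)c_j(i)\ge\lambda/2$.*

The proof is in Appendix B.

> **Algorithm 2: Shortlist for $k$ Classes**
>
> **Input:** the unlabeled sequence.
>
> 1. Choose a rare label $\ell$ uniformly, and take one unused example at each clue point. Query these examples repeatedly for $\ell$, removing each one returned. Abandon this step if more than $B$ are returned. Otherwise let $F\subseteq[M]$ be their positions, and keep each $j$ for which $|A(j,\ell,w)\cap F|\ge a/8$ for some $w$.
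> 2. In Case I, also run Correlate with $T=\lceil8\ln(4N)/\lambda^2\rceil$. Keep the indices with $\hat v_j\ge\lambda$, unless there are more than $\lceil16/\lambda^2\rceil$ of them.
>
> **Output:** all indices kept.

Again the output does not depend on the oracle's choices.

**Lemma 9.** *Algorithm 2 makes $O(rn/\rho)$ queries and outputs $O(rn/\rho)$ indices. They include $s$ with probability at least $1/2$.*

*Proof.* The size bounds follow from property 3, from $B=O(rn/\rho)$, and from $1/\lambda^2\le n/\rho$ in Case I. Regularity gives $\phi\le2k/n\le\lambda/8$.

Suppose first that $\nu\le2\lambda$. This always holds in Case II, since $\nu\le\alpha+\phi$. Averaged over $\ell$, the expected number of examples with label $\ell$ is $M\nu/(k-2)\le6M/\rho$. So Step 1 is abandoned with probability at most $1/4$.

For each $\ell$, the target assigns $\ell$ to at least $a/2$ points of $A(s,\ell,w_\ell)$. Each of these shows label $\ell$ independently with probability at least $1/2$. By a Chernoff bound, fewer than $a/8$ do so with probability at most $e^{-a/32}\le1/4$. Hence Step 1 keeps $s$ with probability at least $1/2$.

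Suppose next that $\nu>2\lambda$. We are then in Case I, and (2) gives $v_s\ge7\lambda/4$. By Hoeffding's inequality, $|\hat v_j-v_j|\le\lambda/2$ holds for all $j$ with probability at least $1-2Ne^{-T\lambda^2/8}\ge1/2$. On this event $s$ passes the test in Step 2, and every index that passes has $v_j\ge\lambda/2$. By property 4, Step 2 keeps $s$. ∎

**Lemma 10.** *For any learner making at most $t$ label requests, there is an $h\in\mathbb C$ such that the learner identifies $s$ under $\mathcal D_h$ with probability less than $0.3$.*

*Proof.* Choose a tuple uniformly among all tuples, regular or not. We give the learner a stronger oracle. A request at $z_j$ reveals whether $j=s$. A request at $u_i$ reveals, for every rare $\ell$, whether $i\in A(s,\ell,w_\ell)$. It also reveals a fresh copy of $c_s(i)$, negated with probability $\alpha$. From these answers the learner can generate labels distributed as in $\mathcal D_h$. Fix the unlabeled sequence and all the learner's random bits.

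In the *ideal experiment*, replace the $k-2$ sets $A(s,\ell,w_\ell)$ by fresh independent sets, each containing every $i$ independently with probability $1/n$. Call a transcript *sparse* if it exhibits at most $r$ members of each set. In the ideal experiment, the number of members found in one set is dominated by a $\mathrm{Binomial}(t,1/n)$ variable. So the transcript fails to be sparse with probability at most $k(e/8)^r\le k/n\le1/16$.

We next bound the success probability in the ideal experiment. Let $\Lambda$ consist of the guess and the indices of the requested scored points. Answering "no" at every scored point does not change $\mathbb P(s\in\Lambda)$. After this change, only the noisy signs carry information about $s$. In Case II they carry none. In Case I each carries at most $\gamma^2$ nats, for a total of at most $t\gamma^2\le17r/8$. Since $|\Lambda|\le t+1\le2^{2r}$, Fano's inequality (Appendix A) gives
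$$\mathbb P(s\in\Lambda)\le\frac{17r/8+\ln2}{48r\ln2}<\frac1{10}.$$

Now condition on $s$. In both experiments, the probability of a transcript is a product of one factor for each rare label and a common factor for the signs and scored points. By property 2, the real probability of a sparse transcript is at least $(1-\frac1{10k})^{k-2}\ge0.9$ times its ideal probability.

The learner therefore fails in the real experiment with probability at least $0.9\,(1-\frac1{16}-\frac1{10})>0.75$. By property 1, with probability more than $0.7$ it fails and the tuple is regular. Averaging over the fixed randomness and choosing the worst regular tuple proves the lemma. ∎

Three runs of Algorithm 2, followed by Lemma 3, give $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,1/4)=O(rn/\rho)$. Lemma 10 gives $\mathrm{QC}_{\mathrm{AL}}(2\epsilon,1/2)\ge rn/8$. Thus $\Gamma(k,\alpha)=\Omega(\rho)$, which completes the proof of Theorem 6.

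## 5. Other types of queries

A *mistake query* names a classifier and a finite set of examples. The oracle returns a misclassified example from the set together with its label, if one exists. Balcan and Hanneke simulate a mistake query by $k$ class-conditional queries, and observe that their bounds carry over to mistake queries up to a factor of $k$. Our examples show that no factor depending only on $k$ suffices in the other direction. Write $\mathrm{QC}_{\mathrm{MQ}}$ for the query complexity with mistake queries.

**Corollary 11.** *For the problem of Theorem 2(b), $\mathrm{QC}_{\mathrm{MQ}}(\epsilon,1/4)=\Theta(n)$, whereas $\mathrm{QC}_{\mathrm{CCQ}}(\epsilon,1/4)=\Theta(n^{2/3})$.*

*Proof.* One mistake query simulates a label request, which gives the upper bound.

Conversely, answer each mistake query by scanning for the first mistake, requesting labels as needed. Under $\mathcal D_h$, any prediction for a new example is wrong with probability at least $\alpha/2$. By Lemma 12, with probability at least $0.9$, a run of $q$ mistake queries uses at most $(4/\alpha)(q+4\ln10)$ requests. For $q=\mathrm{QC}_{\mathrm{MQ}}(\epsilon,1/4)$, the resulting learner identifies $s$ with probability at least $0.65$. Lemma 5 then gives $q\ge1$ and $q>\alpha n/64-10$. ∎

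## 6. Conclusions

Under bounded noise with $k\ge3$ classes, class-conditional queries can improve on label requests by a factor of order $k/\alpha+(k/(1-2\alpha))^{2/3}$, and by no more. For fixed $k\ge3$ and $\alpha\ge1/4$, the best possible improvement takes $Q$ queries to $Q^{2/3}$. Large noise therefore does not by itself rule out a large gain from these queries.

Our examples use a specially chosen marginal distribution, and they rely on the noise bound constraining the total probability of all wrong labels. We do not know whether a familiar geometric class, such as multiclass linear separators, shows the same polynomial gap.

## References

- M.-F. Balcan and S. Hanneke. Robust interactive learning. *COLT*, 2012. arXiv:1111.1422.
- S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.
- A. Beygelzimer, D. Hsu, J. Langford and C. Zhang. Search improves label for active learning. *NIPS*, 2016.
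- M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice and M. Thiessen. Active learning of classifiers with label and seed queries. *NeurIPS*, 2022.
- S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- V. Guruswami and P. Indyk. Expander-based constructions of efficiently decodable codes. *FOCS*, 2001.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- D. Haussler and P. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory A*, 1995.
- C. Hutton, A. Melrod and H. Shao. PAC learning with query feedback. arXiv:2610.24332, 2026.
- M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
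- V. Kontonis, M. Ma and C. Tzamos. Active classification with few queries under misspecification. *NeurIPS*, 2024.
- E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.
- L. Ozarow and A. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 1984.

## Appendix A. Useful Facts

We use three known results.

- **Finite covers** (see Haussler and Long, 1995). If $\mathbb C$ has finite Natarajan dimension and $k$ is finite, then for every $\mathcal D_X$ and $\zeta>0$ there is a finite set of classifiers such that each $h\in\mathbb C$ differs from one of them on mass at most $\zeta$.
- **Median elimination** (Even-Dar, Mannor and Mansour, 2006). Given $m$ Bernoulli arms, $O(m\xi^{-2}\log(1/\delta))$ samples suffice to find, with probability at least $1-\delta$, an arm whose mean is within $\xi$ of the largest.
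- **Fano's inequality for lists.** If $s$ is uniform on $[N]$ and $\Lambda$ is a set of at most $m<N$ indices determined by $W$, then $\mathbb P(s\in\Lambda)\le(I(s;W)+\ln2)/\ln(N/m)$.

The next lemma restates the bound on geometric sums used by Balcan and Hanneke.

**Lemma 12.** *Suppose trials are performed in sequence, each succeeds with probability at least $\theta$ given the past, and at most $q$ succeed. With probability at least $1-\delta$, there are at most $(2/\theta)(q+4\ln(1/\delta))$ trials.*

*Proof.* Let $m$ be the least integer above this bound. Couple the trials with independent $\mathrm{Bernoulli}(\theta)$ variables $X_j$ so that the $j$th trial, if performed, succeeds whenever $X_j=1$. If $m$ trials are performed, then $\sum_{j\le m}X_j\le q\le m\theta/2$. This has probability at most $e^{-m\theta/8}\le\delta$. ∎

**Lemma 13.** *For odd $m$ and $w\ge(1+\gamma)/2$,*
$$\mathbb P\big(\mathrm{Binomial}(m,w)>m/2\big)\ge\tfrac12+\tfrac16\min\{1,\gamma\sqrt m\}.$$

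*Proof.* Write $m=2j+1$, and let $G(b)$ be this probability at $w=(1+b)/2$. Then $G(0)=1/2$ and
$$G'(b)=\frac m2\binom{2j}j4^{-j}(1-b^2)^j\ge0.$$
We have $\binom{2j}j4^{-j}\ge1/\sqrt{2m}$, and $(1-b^2)^j\ge1/2$ for $0\le b\le1/\sqrt m$. So $G'\ge\sqrt m/6$ on that interval. Integrating gives the claim. ∎

## Appendix B. The Random Construction

*Proof of Lemma 8.* Put each $i\in[M]$ into each set $A(s,\ell,w)$ independently with probability $1/n$. In Case I, choose all signs independently and uniformly. We show that each property fails with probability tending to $0$ as $\rho\to\infty$, uniformly in $k$ and $\alpha$. Recall that $16k\le16\rho\le n\le\rho^4$.

*Property 1.* For a fixed tuple, the number of uses of a rare label $\ell$ is binomial with mean $a(1-1/n)^{\ell-3}\in[15a/16,a]$. By Chernoff bounds, the tuple is irregular with probability at most $2ke^{-a/10}$. By Markov's inequality, the property fails with probability at most $40ke^{-40r}$.

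*Property 2.* Fix $s,\ell,I_1,I_0$. Each $w$ qualifies independently with probability
$$n^{-|I_1|}(1-1/n)^{|I_0|}\ge n^{-r}4^{-r/8}\ge n^{-2r}.$$
So the expected number of qualifying $w$ is at least $n^r$. By Chernoff and union bounds, the property fails with probability at most $Nk3^M\exp(-n^r/(200k^2))$. This tends to $0$ because $\ln(Nk3^M)=O(rn)$ and $k\le n$.

*Property 3.* It suffices to consider $|F|=B$. For fixed $\ell$ and $F$, the sizes $|A(s,\ell,w)\cap F|$ are independent binomials with mean at most $24a/\rho$. For large $\rho$, each is at least $a/8$ with probability at most
$$(192e/\rho)^{a/8}\le\rho^{-25r}.$$
Also $MNK\le n^{5r}\le\rho^{20r}$ for large $\rho$. A union bound over $\ell$, $F$ and collections of $B$ pairs bounds the failure probability by $k(MNK)^B\rho^{-25rB}\le k\rho^{-5rB}$.

*Property 4.* Let $m=\lceil16/\lambda^2\rceil$. If the property fails, then some set $L$ of $m$ indices and some $f$ satisfy
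$$\sum_{j\in L}\sum_if(i)c_j(i)\ge mM\lambda/2.$$
By linearity we may take $f\in\{\pm1\}^M$. For fixed $L$ and $f$, Hoeffding's inequality bounds the probability of this event by $\exp(-mM\lambda^2/8)$. Since $M\lambda^2/16\ge a\rho\ge\ln N$, the failure probability is at most
$$2^MN^me^{-mM\lambda^2/8}\le2^Me^{-mM\lambda^2/16}\le(2/e)^M.$$

Hence, for large $\rho$, all four properties hold together with positive probability. ∎
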